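\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Solvability of scalar linear quadratic non-zero sum differential games of backward stochastic differential equations with arbitrary asymmetric information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-player linear quadratic games driven by a scalar backward stochastic differential equation with bounded random coefficients, in which each player observes an arbitrary sub-filtration. Suppose that the control coefficients do not degenerate at the terminal time. We prove that Nash equilibrium points exist for all information structures, all (random) control weights and all terminal values if and only if the state weights of the players are proportional, so that the game is a weighted potential game. If the running state weights are not proportional, then for any given control weights, multiplied by any small enough constant, two private one-bit signals destroy existence. One fixed information structure does so for all small constants at once. Without the nondegeneracy assumption, we show that existence under all information structures implies uniqueness. For constant coefficients, with a positive coefficient of the state and non-zero control coefficients, we also determine which games are solvable for all horizons and all information structures.
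\end{abstract}

\noindent{\bf Key words:} asymmetric information, backward stochastic differential equation, Fredholm determinant, Nash equilibrium point, potential game.

\section{Introduction}

In many differential games the players act on a forward-looking quantity, such as a price or a recursive utility, and they do not know the same things. The state then solves a backward stochastic differential equation (BSDE), and each control is adapted to a private filtration. Wang and Yu \cite{WY2010,WY2012} derived maximum principles for non-zero sum games of BSDEs. Wang, Xiao and Xiong \cite{WXX} formulated the scalar linear quadratic (LQ) game with two arbitrary sub-filtrations. They described its equilibrium points by a forward-backward stochastic differential equation (FBSDE) containing two conditional expectations, and treated three pairs of Brownian filtrations under structural assumptions. They left open the unique solvability of this FBSDE for general filtrations, as well as the effect of the martingale integrands in the generator.

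Later work covers backward control and Stackelberg problems with an observed Brownian component \cite{WWY,ZS}, and forward games with overlapping, delayed or general partial information \cite{SWX,YS,NWY}. These papers fix particular filtrations or give sufficient conditions. In static games, it has been known since Radner \cite{Radner} and Rosen \cite{Rosen} that a convex potential, or more generally strong monotonicity, gives a unique equilibrium; see Ui \cite{Ui} for arbitrary information. Miyashita and Ui \cite{MU} give a sufficient and a necessary spectral condition for uniqueness under all information structures in static games with linear best responses. The two conditions coincide for undirected interactions. Non-existence in deterministic LQ games is classical \cite{Eisele}. To our knowledge, no condition on the coefficients that is both necessary and sufficient for solvability under arbitrary filtrations has been published for the game of \cite{WXX}.

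We work in the setting of \cite{WXX}, with a scalar state and any number of players. Player $i$ has a running state weight $l_i$, an initial state weight $r_i$ and a control weight $m_i$. The coefficient of the martingale integrand in the generator is $f$. Our main results are the following. The first three allow random coefficients and any $f$, and the first two assume that the control coefficients do not degenerate at the terminal time.
\begin{enumerate}
\item Equilibrium points exist for all information structures, all random control weights and all terminal values if and only if the pairs $(l_i,r_i)$ are constant multiples of one another (Theorem \ref{T1}).
\item Let $l_1/l_2$ be non-constant, however slightly, and let the $m_i$ be given. For every small $\varepsilon$, two one-bit signals make the game with control weights $\varepsilon m_i$ unsolvable (Theorem \ref{T2}). One fixed information structure makes it unsolvable for all small $\varepsilon$ (Corollary \ref{C1}).
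\item Existence for all information structures and terminal values implies uniqueness. For games with continuous deterministic coefficients and $r_i=0$, it is enough to check existence under one universal information structure (Theorem \ref{T3}).
\item Let the coefficients be constant, with a positive coefficient of the state and non-zero control coefficients. The game is solvable for all horizons and all information structures if and only if $f=0$ or $r_i/l_i$ does not depend on $i$ (Theorem \ref{T4}). The numerical example of \cite{WXX} violates this condition.
\end{enumerate}
Sufficiency in the first result is the classical potential argument, and the new part is necessity. We attach a Fredholm determinant to each finite information structure and construct signals that change its sign.

We also locate the source of the failure when there are two players, the coefficients are deterministic and $f=0$. In this case the game is always uniquely solvable if the filtrations are immersed in the full one (Theorem \ref{T5}). The corresponding forward game is uniquely solvable for all filtrations (Proposition \ref{PA}). So here non-existence needs both a backward state and information about past noise.

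Section \ref{S2} sets up the game and reduces it to an operator equation. Section \ref{S3} proves the first three results. Section \ref{S4} treats two special cases and gives a numerical example, and Section \ref{S5} concludes. The forward game is studied in the Appendix.

\section{Problem formulation and equilibrium points}\label{S2}

Let $w=(w_1,\dots,w_d)$, $d\geq1$, be a standard Brownian motion with augmented natural filtration $(\F_t)$, and fix $T>0$. We write $\E_t=\E(\cdot|\F_t)$, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. Let $\mathscr H$ be the Hilbert space of real, progressively measurable, square-integrable processes on $[0,T]$. A star denotes an adjoint, and $C$ is a constant that may change from line to line. Since $\F_{0+}$ is trivial,
\begin{equation}\label{01}
\E_\delta X\to\E X\quad\text{in }L^1\text{ as }\delta\downarrow0,\qquad X\in L^1(\F_T).
\end{equation}

\subsection{An economic example}\label{EE}

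A project pays $\xi$ at time $T$. Two agencies subsidize or tax it at rates $v_1$ and $v_2$. With zero interest, its market value is
\[
y(t)=\E_t\Big[\xi+\int_t^T\big(v_1(s)+v_2(s)\big)ds\Big].
\]
Agency $i$ acts on its own reports, has a target value $k_i$ and a discount rate $\rho_i$, and minimizes
\[
\E\int_0^Te^{-\rho_it}\big[(y(t)-k_i)^2+\varepsilon v_i(t)^2\big]dt .
\]
If $\rho_1=\rho_2$, there is exactly one equilibrium point, whatever the reports are. If $\rho_1\neq\rho_2$ and $\varepsilon$ is small, Theorem \ref{T2} gives one yes-or-no report for each agency such that, for most $\xi$, there is none.

\subsection{Problem formulation}

Let $N\geq2$. The state equation and the cost functionals are
\begin{gather}
-dy=\Big(ay+\sum_{i=1}^Nb_iv_i+f\cdot z+c\Big)dt-z\cdot dw,\qquad y(T)=\xi,\label{state}\\
\mathcal J_i(v)=\frac12\E\Big\{\int_0^T\big[l_i(y-k_i)^2+m_i(v_i-n_i)^2\big]dt+r_i\big(y(0)-h_i\big)^2\Big\}.\label{cost}
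\end{gather}
The processes $a,b_i,l_i,m_i$ (real) and $f$ ($\R^d$-valued) are bounded and progressively measurable. We assume that $l_i>0$, that $m_i$ is bounded below by a positive constant, and that $r_i\geq0$ is a constant. The data are $\xi\in L^2(\F_T)$, $c,k_i,n_i\in\mathscr H$ and $h_i\in\R$.

An \emph{information structure} $\G$ consists of $N$ filtrations $\mathscr G^i_t\subseteq\F_t$, each containing the null sets. The admissible controls are
\[
\mathscr U_i=\{v\in\mathscr H:\ v(t)\text{ is }\mathscr G^i_t\text{-measurable for a.e. }t\},\qquad \mathscr U=\mathscr U_1\times\dots\times\mathscr U_N .
\]
As in \cite{WXX}, \textbf{Problem (AI)} is to find a Nash equilibrium point, that is, $u\in\mathscr U$ such that each $u_i$ minimizes $\mathcal J_i$ over $\mathscr U_i$ when the other components of $u$ are fixed. Under a given $\G$, we call the game
\begin{itemize}
\item \emph{solvable} if it has an equilibrium point for every $\xi$;
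\item \emph{well posed} if it has exactly one for every $\xi$;
\item \emph{singular} if it has infinitely many for $\xi$ in a proper closed affine subspace of $L^2(\F_T)$ (possibly empty), and none for any other $\xi$.
\end{itemize}
We call $\G$ \emph{finite} if each $\mathscr G^i_T$ is generated by a finite partition. In a \emph{one-bit structure}, two players each learn whether one event of $\F_\tau$ has occurred, at a common deterministic time $\tau\leq T$, and nobody learns anything else. The two events may differ.

\subsection{Nash equilibrium point}

For $s\leq t$ put
\[
\Gamma_s^t=\exp\Big\{\int_s^t\Big(a-\frac12|f|^2\Big)d\theta+\int_s^tf\cdot dw\Big\},
\]
so that $\E_s[(\Gamma_s^t)^2]\leq C$. Let $\mathscr Y=\mathscr H\oplus\R$, and identify a state process $y$ with $(y,y(0))\in\mathscr Y$. Let $\pi$ be the projection of $\mathscr Y$ onto $\mathscr H$, and let $Q_i(g,\rho)=(l_ig,r_i\rho)$. Define bounded operators $\Lambda_t:L^2(\F_t)\to\mathscr Y$ and $L:\mathscr H\to\mathscr Y$ by
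\[
(\Lambda_t\eta)(s)=\one_{\{s\leq t\}}\E_s[\Gamma_s^t\eta],\qquad Lv=\int_0^T\Lambda_tv(t)\,dt .
\]
We have $\|(\Lambda_t\eta)(s)\|_2\leq C\|\eta\|_2$. The solution of \eqref{state} is $y=\Lambda_T\xi+L(c+\sum_ib_iv_i)$, and
\begin{equation}\label{adj}
\big(L^*(g,\rho)\big)(t)=\Lambda_t^*(g,\rho)=\Gamma_0^t\rho+\int_0^t\Gamma_s^tg(s)\,ds .
\end{equation}
The orthogonal projection onto $\mathscr U_i$ is $(P_iv)(t)=\E(v(t)|\mathscr G^i_t)$. Put $P=\mathrm{diag}(P_i)$ and $\bar m_i=P_im_i$. For an operator $\mathcal T$ on $\mathscr H^N$, let $\mathcal T_\G$ be the restriction of $P\mathcal T$ to $\mathscr U$. Finally, define
\[
(\M u)_i=m_iu_i+b_iL^*Q_iL\sum_jb_ju_j,\qquad (\Xi\xi)_i=P_ib_iL^*Q_i\Lambda_T\xi .
\]

Each cost is a strictly convex quadratic function of the player's own control, so the first-order conditions characterize equilibrium. This gives \cite[Proposition 2.1]{WXX} in the following form.

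\begin{proposition}\label{P1}
A profile $u\in\mathscr U$ is a Nash equilibrium point if and only if
\begin{equation}\label{nash}
\M_\G u=g_0-\Xi\xi,
\end{equation}
where $g_0\in\mathscr U$ does not depend on $\xi$ or $u$. Equivalently, $u$ and its state $y$ satisfy the FBSDE formed by \eqref{state}, with $v=u$, and
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
&dx_i=[ax_i-l_i(y-k_i)]dt+x_if\cdot dw,\qquad x_i(0)=-r_i(y(0)-h_i),\\
&u_i(t)=\frac{\E(b_i(t)x_i(t)+m_i(t)n_i(t)|\mathscr G^i_t)}{\E(m_i(t)|\mathscr G^i_t)},\qquad i=1,\dots,N.
\end{aligned}\right.
\end{equation}
\end{proposition}

All our results are therefore also results about this FBSDE. The next lemma shows that the terminal value alone detects any failure of surjectivity.

\begin{lemma}\label{L1}
The game is solvable under $\G$ if and only if $\M_\G$ is onto, that is, $\M_\G^*$ is bounded below. Otherwise, the terminal values that admit an equilibrium point form a meagre subset of $L^2(\F_T)$. The game is well posed if and only if $\M_\G$ is invertible.
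\end{lemma}

\emph{Proof.} By \eqref{nash}, it suffices to show that $\M^*_\G$ is bounded below when the set in question is not meagre. The terminal values that admit an equilibrium point of norm at most $n$ form a closed set, by weak compactness. One of these sets therefore contains a ball. Taking differences in \eqref{nash} and scaling, we find for every $\xi$ some $u$ with $\M_\G u=\Xi\xi$ and $\|u\|\leq C\|\xi\|_2$. Hence
\begin{equation}\label{doug}
\|\Xi^*v\|_2\leq C\|\M_\G^*v\|,\qquad v\in\mathscr U.
\end{equation}
Given $v\in\mathscr U$, put $y_i=L(b_iv_i)$, $x=L^*\sum_iQ_iy_i$ and $g=\M^*_\G v$. Then $\Xi^*v=x(T)$ and $g_i=\bar m_iv_i+P_i(b_ix)$. Consequently
\[
\|v(t)\|_2\leq C\big(\|g(t)\|_2+\|x(t)\|_2\big),\qquad \|y_i(t)\|_2\leq C\int_t^T\|v(s)\|_2\,ds .
\]
By \eqref{adj}, $x(t)=\E_t[x(T)-\int_t^T(ax+\sum_il_iy_i)ds]$, and so
\[
\|x(t)\|_2\leq\|x(T)\|_2+C\|g\|+C\int_t^T\|x(s)\|_2\,ds .
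\]
Gronwall's inequality and \eqref{doug} give $\|v\|\leq C(\|x(T)\|_2+\|g\|)\leq C\|g\|$. \hfill$\Box$

\medskip
We use the following facts about the Fredholm determinant of a trace class operator $A$ \cite[Chapter 3]{Simon}. The number $\det(I+A)$ is non-zero exactly when $I+A$ is invertible, and it is at least $1$ if $A\geq0$. It is multiplicative, and it is Lipschitz in $A$ on bounded sets for the trace norm. Also $\det(I+AB)=\det(I+BA)$ for bounded $B$. Write $[y]$ for the rank one operator $\langle y,\cdot\rangle y$.

Let $\G$ be finite and put $S_i=Lb_i\bar m_i^{-1}P_ib_iL^*$. Then
\begin{equation}\label{Si}
S_i=\int_0^T\sum_\phi\big[\Lambda_t(b_i(t)\phi)\big]\,dt,
\end{equation}
where $\phi$ runs over any basis of $L^2(\mathscr G^i_t)$ that is orthonormal for the inner product $\E(m_i(t)\phi\phi')$. Indeed, this is immediate for the normalized indicators of the atoms, and the sum does not depend on the basis. The terms in \eqref{Si} have uniformly bounded trace. We may thus define the real number
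\[
\Delta(\G)=\det\Big(I+\sum_{i=1}^NS_iQ_i\Big).
\]

\begin{lemma}\label{L2}
Let $\G$ be finite. Then $\M_\G$ is a Fredholm operator of index zero. The game is well posed if $\Delta(\G)\neq0$, and singular if $\Delta(\G)=0$.
\end{lemma}

\emph{Proof.} Define $B:\mathscr U\to\mathscr Y$ and $A:\mathscr Y\to\mathscr U$ by $Bu=L\sum_jb_ju_j$ and $(Ay)_i=\bar m_i^{-1}P_ib_iL^*Q_iy$. With $\bar m=\mathrm{diag}(\bar m_i)$, we have $\M_\G=\bar m(I+AB)$ and $BA=\sum_iS_iQ_i$. The operator $B$ is compact, since $B\bar m^{-1}B^*=\sum_iS_i$. This gives the index. Moreover, $I+AB$ is invertible if and only if $I+BA$ is. If it is not, then $\M_\G$ has a non-zero kernel and a proper closed range, and the game is singular by \eqref{nash} and Lemma \ref{L1}. \hfill$\Box$

\begin{remark}
Suppose that $\G$ is finite and $\xi$ admits no equilibrium point. Since the range of $\M_\G$ is closed, the residual in \eqref{nash} is bounded away from zero on $\mathscr U$. Its $i$th component is the gradient of $\mathcal J_i$ in $v_i$. So at every profile some player can gain a fixed positive amount, and arbitrarily accurate approximate equilibria do not exist either.
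\end{remark}

\section{Arbitrary information structures}\label{S3}

In Sections \ref{S31} and \ref{S32} we impose the following nondegeneracy condition.
\begin{description}
\item[(H).] For each $i$, $b_i(t)$ converges in $L^2(\Omega)$ as $t\uparrow T$. The limit $\beta_i$ is either a.s. positive or a.s. negative.
\end{description}
Changing the signs of the controls, we assume that $\beta_i>0$. If $Z$ is bounded and $\F_{t_*}$-measurable with $t_*<T$, dominated convergence gives
\begin{equation}\label{cont}
\Lambda_t(b_i(t)Z)\to\Lambda_T(\beta_iZ)\quad\text{in }\mathscr Y\text{ as }t\uparrow T .
\end{equation}

\subsection{A necessary and sufficient condition}\label{S31}

The following lemma produces the two signals. Its proof starts from two nearly equal terminal payments and then imitates them by coin tosses made just before $T$.

\begin{lemma}\label{L3}
Assume (H), and suppose that $(l_1,r_1)$ is not a constant multiple of $(l_2,r_2)$. Let $\alpha\in\{-1,0\}$. Then there are $t_*<T$ and $\F_{t_*}$-measurable random variables $Z_1,Z_2$ with values in $\{\alpha,1\}$ such that the matrix
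\[
W_{ij}=\big\langle Q_i\Lambda_T(\beta_iZ_i),\Lambda_T(\beta_jZ_j)\big\rangle,\qquad i,j=1,2,
\]
has a negative determinant.
\end{lemma}

\emph{Proof.} Put $q_i(\xi,\chi)=\langle Q_i\Lambda_T\xi,\Lambda_T\chi\rangle$ on $L^2(\F_T)$.

\textbf{\emph{Step 1:}} The forms $q_1$ and $q_2$ are not proportional.

Suppose that $q_1=\lambda q_2$, and put $l=l_1-\lambda l_2$ and $r=r_1-\lambda r_2$. Then $\Lambda_T^*(Q_1-\lambda Q_2)\Lambda_T=0$. By \eqref{adj}, every solution $y$ of $-dy=(ay+f\cdot z)dt-z\cdot dw$ satisfies
\[
ry(0)+\int_0^T(\Gamma_0^s)^{-1}l(s)y(s)\,ds=0 .
\]
Two solutions are $e^{-\int_0^sa}$ and $e^{-\int_0^sa}\tilde w(s)$, where $\tilde w(s)=w_1(s)-\int_0^sf_1$. Set
\[
G(t)=r+\int_0^t(\Gamma_0^s)^{-1}l(s)e^{-\int_0^sa}\,ds .
\]
The first solution gives $G(T)=0$, and the second gives $\int_0^T\tilde w\,dG=0$. Integration by parts yields $\int_0^TG\,d\tilde w=0$. Under the Girsanov measure associated with $f$, the process $\tilde w$ is a Brownian motion and $G$ is square-integrable. By the It\^o isometry, $G=0$. Thus $r=0$ and $l=0$, contrary to the hypothesis.

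\textbf{\emph{Step 2:}} There are $\xi_1,\xi_2\geq0$ with $\det(q_i(\xi_i,\xi_j))<0$.

Let $\xi$ belong to the convex open set $O=\{\xi\in L^\infty(\F_T):\operatorname{ess\,inf}\xi>0\}$, and let $\chi$ be bounded. For $\xi_1=\xi$ and $\xi_2=\xi+\delta\chi$,
\begin{equation}\label{first}
\det\big(q_i(\xi_i,\xi_j)\big)=\delta\big\{q_1(\xi,\xi)q_2(\xi,\chi)-q_1(\xi,\chi)q_2(\xi,\xi)\big\}+O(\delta^2).
\end{equation}
If the expression in braces always vanished, the ratio $q_1(\xi,\xi)/q_2(\xi,\xi)$ would have zero derivative on $O$ and would equal a constant $\lambda$. The quadratic form $q_1-\lambda q_2$ would then vanish on $O$, hence on $L^\infty$ and on $L^2$. This contradicts Step 1. So the expression is non-zero for some $\xi$ and $\chi$, and a small $\delta$ of the opposite sign proves the claim.

\textbf{\emph{Step 3:}} Passage to two-valued signals.

We may replace $\xi_i$ by $\beta_i\min(\xi_i/\beta_i,n)$ with $n$ large, and then divide by $n$. The determinant stays negative, and now $\xi_i=\beta_i\psi_i$ with $0\leq\psi_i\leq1$. For $s<T$ put $t_*=(s+T)/2$. Let $U$ be a function of $w_1(t_*)-w_1(s)$ that is uniform on $[0,1]$. Set $Z_i=1$ if $U\leq(\E_s\psi_i-\alpha)/(1-\alpha)$, and $Z_i=\alpha$ otherwise. Then $\E_s(Z_i-\psi_i)=0$. For fixed $t<T$, $s\geq t$ and $X=\Gamma_t^T\beta_i$,
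\[
\|\E_t[X(Z_i-\psi_i)]\|_2=\|\E_t[(X-\E_sX)(Z_i-\psi_i)]\|_2\leq2\|X-\E_sX\|_2 .
\]
The right side is uniformly bounded and tends to $0$ as $s\uparrow T$. Hence $\Lambda_T(\beta_iZ_i)\to\Lambda_T\xi_i$ in $\mathscr Y$, and $\det W<0$ for $s$ close to $T$. \hfill$\Box$

\begin{theorem}\label{T1}
Fix $a,f,b_i,l_i,r_i$ and assume (H). The following statements are equivalent, where the control weights range over all bounded progressively measurable processes with a positive lower bound.
\begin{enumerate}
\item[(i)] For all control weights, the game is solvable under every one-bit structure.
\item[(ii)] For all control weights, the game is well posed under every information structure.
\item[(iii)] There are constants $\lambda_i>0$ such that $l_i=\lambda_il_1$, $dt\otimes d\Pb$-a.e., and $r_i=\lambda_ir_1$ for all $i$.
\end{enumerate}
The implication from (iii) to (ii) does not need (H).
\end{theorem}

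\emph{Proof.} Under (iii), for $u\in\mathscr U$,
\[
\sum_i\lambda_i^{-1}\langle(\M_\G u)_i,u_i\rangle=\sum_i\lambda_i^{-1}\langle m_iu_i,u_i\rangle+\Big\|Q_1^{1/2}L\sum_jb_ju_j\Big\|^2 .
\]
So $\mathrm{diag}(\lambda_i^{-1})\M_\G$ is coercive, and (ii) follows from the Lax--Milgram theorem. Clearly (ii) implies (i).

Suppose that (iii) fails. After renumbering, Lemma \ref{L3} applies with $\alpha=0$. Write $Z_i=\one_{A_i}$, and note that $\Pb(A_i)>0$ because $\det W\neq0$. Choose $\sigma>0$ with $\det(I+\sigma W)<0$. Let $\G$ be the one-bit structure in which player $i=1,2$ learns $Z_i$ at time $t_*$. For $0<h<T-t_*$, set
\[
m_i=\frac{h}{\sigma\Pb(A_i)}\quad\text{on }[T-h,T]\times A_i\quad(i=1,2),
\]
and let all weights equal $1/h$ otherwise. By \eqref{Si} and \eqref{cont}, as $h\downarrow0$,
\[
S_i=\frac\sigma h\int_{T-h}^T\big[\Lambda_t(b_i(t)Z_i)\big]dt+O(h)\longrightarrow\sigma\big[\Lambda_T(\beta_iZ_i)\big]\quad(i=1,2)
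\]
and $S_i\to0$ for $i>2$, in trace norm. Hence $\Delta(\G)\to\det(I+\sigma W)$. Fix $h$ with $\Delta(\G)<0$, and multiply all weights by $\theta\geq1$. The determinant becomes $\det(I+\theta^{-1}\sum_iS_iQ_i)$, which is continuous in $\theta$ and tends to $1$ as $\theta\to\infty$. It therefore vanishes for some $\theta$, and (i) fails by Lemma \ref{L2}. \hfill$\Box$

\subsection{Prescribed control weights}\label{S32}

The control weights in the last proof were designed for the purpose. When the running weights are not proportional, any weights will do after scaling.

\begin{theorem}\label{T2}
Fix $a,f,b_i,l_i,m_i$ and assume (H). Suppose that $l_1/l_2$ is not $dt\otimes d\Pb$-a.e. constant. Then there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and all $r_i\geq0$, the game with control weights $\varepsilon m_i$ is singular under some one-bit structure.
\end{theorem}

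The difficulty is that deterministic controls are now cheap on the whole horizon. We separate them from the responses to the signals by multiplying both signals by a common random sign, which neither player observes.

\emph{Proof.} \textbf{\emph{Step 1:}} Choice of $\varepsilon_0$.

Apply Lemma \ref{L3} with $\alpha=-1$ and with $Q_i\pi$ in place of $Q_i$, that is, with zero initial weights. This gives $t_*,Z_1,Z_2$ and $W$. Take constants $0<m_-\leq m_i\leq m_+$. Since $\det W<0$, we can fix $\sigma$ so large that
\begin{equation}\label{neg}
1+\sigma_1W_{11}+\sigma_2W_{22}+\sigma_1\sigma_2\det W\leq-1\quad\text{for all }\sigma_1,\sigma_2\in[\sigma/m_+,\sigma/m_-].
\end{equation}
For $\varepsilon$ so small that $\tau=T-\sigma\varepsilon>t_*$, define
\[
S_i'=\int_\tau^T\frac{[\Lambda_t(b_i(t)Z_i)]}{\varepsilon\,\E m_i(t)}\,dt,\qquad K'=S_1'Q_1+S_2'Q_2 .
\]
By \eqref{cont}, $S_i'-\sigma_i[\Lambda_T(\beta_iZ_i)]\to0$ in trace norm as $\varepsilon\downarrow0$, where $\sigma_i=\int_\tau^T(\varepsilon\E m_i)^{-1}dt$ lies in the interval in \eqref{neg}. Hence there is $\varepsilon_0>0$ such that
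\begin{equation}\label{odd}
\det(I+K'\pi)<0\qquad\text{for }0<\varepsilon<\varepsilon_0 .
\end{equation}
The operator $K'\pi$ does not involve the $r_i$, so neither does $\varepsilon_0$. From now on $\varepsilon<\varepsilon_0$ is fixed.

\textbf{\emph{Step 2:}} The hidden sign.

For $0<\delta<t_*$ let $\zeta=\operatorname{sign}w_1(\delta)$, and define $J$ on $\mathscr Y$ by $J(g,\rho)=(\zeta\one_{[\delta,T]}g,0)$. All limits in this step and the next are taken as $\delta\downarrow0$. By \eqref{01}, $\E(\zeta X)\to0$ for every integrable $X$. Thus $J$ is a self-adjoint contraction that commutes with each $Q_i$, $J\to0$ weakly, and $J^2\to\pi$ strongly. For $t\geq\tau$ and $\eta\in L^2(\F_t)$,
\begin{equation}\label{mask}
\Lambda_t(\zeta\eta)-J\Lambda_t\eta\to0\quad\text{in }\mathscr Y .
\end{equation}
Indeed, the process part of this difference vanishes on $[\delta,T]$ and is bounded in $L^2(\Omega)$ on $[0,\delta]$, while its real component is $\E(\zeta\Gamma_0^t\eta)$.

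Let $\G^\delta$ be the one-bit structure in which player $i=1,2$ learns $\zeta Z_i$ at time $\tau$. Let $K^\circ$ be the operator $\sum_iS_iQ_i$ when nobody has any information. For $t\geq\tau$ and $i=1,2$, use in \eqref{Si} the normalizations of
\[
1\quad\text{and}\quad\zeta Z_i-\mu_i(t),\qquad\text{where }\mu_i(t)=\frac{\E(m_i(t)\zeta Z_i)}{\E m_i(t)}\to0 .
\]
These variables are orthogonal for the weight $\varepsilon m_i(t)$, with squared norms $\varepsilon\E m_i(t)$ and $\varepsilon(1-\mu_i(t)^2)\E m_i(t)$. By \eqref{mask} and dominated convergence, under $\G^\delta$,
\[
\sum_iS_iQ_i=K^\circ+JK'J+o(1)\quad\text{in trace norm.}
\]

\textbf{\emph{Step 3:}} Change of sign.

We have
\[
I+K^\circ+JK'J=(I+K^\circ)(I+JK'J)-K^\circ JK'J .
\]
Since $J\to0$ weakly, $K^\circ JK'\to0$ in trace norm. This is clear when $K^\circ$ and $K'$ have finite rank, and follows in general by approximation. Similarly, $K'J^2\to K'\pi$ in trace norm. As $\det(I+JK'J)=\det(I+K'J^2)$, we obtain
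\[
\Delta(\G^\delta)\to\det(I+K^\circ)\det(I+K'\pi).
\]
If $\det(I+K^\circ)=0$, the one-bit structure with announcement time $T$ is already singular. Otherwise, by \eqref{odd}, we can fix $\delta$ such that $\Delta(\G^\delta)$ and $\det(I+K^\circ)$ have opposite signs. Now move the announcement time from $\tau$ to $T$. By \eqref{Si}, the determinant varies continuously from the first of these numbers to the second. It vanishes on the way, and Lemma \ref{L2} applies. \hfill$\Box$

\begin{remark}
The assumptions $b_1^2/m_1=b_2^2/m_2$ and $f=0$, which are (A1) and (A2) in \cite{WXX}, are preserved by this scaling. So they do not ensure solvability for general filtrations, even with deterministic coefficients.
\end{remark}

\subsection{A universal information structure}

In Theorem \ref{T2} the information depends on $\varepsilon$. We now remove this dependence, and show at the same time that existence implies uniqueness. Condition (H) is not needed for the theorem. Let $\M^0$ be the operator $\M$ with all $r_i=0$, so that $\M-\M^0$ has rank at most one.

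\begin{theorem}\label{T3}
Fix $N$ and $T$. Let $\mathscr C$ be a family of games whose coefficients $(a,f,b_i,l_i,m_i,r_i)$ form a separable set for the uniform norm. There is an information structure $\G^\star$ such that every game in $\mathscr C$ that is solvable under $\G^\star$ has the following properties.
\begin{enumerate}
\item[(i)] The game obtained by setting all $r_i=0$ is well posed under every information structure, and $\sup_\G\|(\M^0_\G)^{-1}\|<\infty$.
\item[(ii)] The game itself is well posed under every information structure under which it is solvable.
\end{enumerate}
In particular, a game that is solvable under all information structures is well posed under all of them.
\end{theorem}

For example, $\mathscr C$ may consist of all games with continuous deterministic coefficients. The last assertion is the case where $\mathscr C$ has one element.

\emph{Proof.} For a bounded operator $\mathcal T$ on $\mathscr H^N$, put
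\[
\gamma(\mathcal T)=\inf_\G\ \inf\{\|\mathcal T_\G u\|:u\in\mathscr U,\ \|u\|=1\}.
\]

\textbf{\emph{Step 1:}} Finite structures suffice.

Call an adapted process \emph{simple} if it takes finitely many values, is constant in time on the intervals $[t_k,t_{k+1})$ of a finite grid, and vanishes on the first interval. The components of a simple $v\in\mathscr H^N$ generate a finite structure $\G^v$, with projection $P^v$.

For any $\G$, the simple admissible processes are dense in $\mathscr U$. To see this, replace $u$ on each grid interval by its average over the preceding one, and then discretize the values. If $v\in\mathscr U$ is obtained in this way, then $\G^v$ is coarser than $\G$, so $\|P^v\mathcal Tv\|\leq\|P\mathcal Tv\|$. Therefore
\begin{equation}\label{simple}
\gamma(\mathcal T)=\inf\{\|P^v\mathcal Tv\|:v\text{ simple},\ \|v\|=1\}.
\end{equation}
In particular, the definition of $\gamma$ may be restricted to finite structures.

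\textbf{\emph{Step 2:}} If $\gamma((\M^0)^*)>0$, then (i) and (ii) hold.

A Fredholm operator of index zero has the same lower bound as its adjoint, since either both are invertible or both have a kernel. By Step 1 and Lemma \ref{L2}, $\gamma(\M^0)=\gamma((\M^0)^*)$. If this number is positive, every $\M^0_\G$ and its adjoint are bounded below by it. This proves (i). Then $\M_\G$ is a finite rank perturbation of an invertible operator, so it is invertible whenever it is onto. By Lemma \ref{L1}, this proves (ii).

\textbf{\emph{Step 3:}} Localization on an early event.

Fix a game, a simple $v$ of norm one, and $p>0$. Put $\mathcal T=(\M^0)^*$ and $g=\mathcal Tv$. For $A\in\F_\delta$ with $\Pb(A)\geq p$, let $\chi_A=\one_{[\delta,T]}\one_A/\sqrt{\Pb(A)}$. We claim that, as $\delta\downarrow0$ and uniformly in $A$,
\begin{gather}
\|\chi_Av\|\to1,\qquad\|\mathcal T(\chi_Av)-\chi_Ag\|\to0,\label{loc1}\\
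\sum_i\int_\delta^T\sum_{D}\frac{\E(g_i(t)\one_D|A)^2}{\Pb(D|A)}\,dt\to\|P^vg\|^2,\label{loc2}
\end{gather}
where $D$ runs over the atoms of player $i$ in $\G^v$ at time $t$.

For integrable $X$ we have $|\E(X|A)-\E X|\leq p^{-1}\E|\E_\delta X-\E X|$, which tends to $0$ by \eqref{01}. This gives the first limit. It also gives \eqref{loc2}, by dominated convergence, because only finitely many atoms occur. For the remaining limit, note that
\[
(\mathcal Tv)_j(t)=m_j(t)v_j(t)+b_j(t)\int_0^t\Gamma_s^t\sum_il_i(s)\,(Lb_iv_i)(s)\,ds .
\]
For $s\geq\delta$ we have $(Lb_i\chi_Av_i)(s)=\chi_A(s)(Lb_iv_i)(s)$. The part of the integral with $s<\delta$ is $O(\delta)$ in $L^2(\Omega)$, both for $v$ and for $\chi_Av$. The claim follows.

\textbf{\emph{Step 4:}} Construction of $\G^\star$.

Consider the operators $\mathcal T=(\M^0)^*$ of those games in $\mathscr C$ for which $\gamma(\mathcal T)=0$. If there are none, Step 2 finishes the proof. By the standard stability estimate for linear BSDEs, $\mathcal T$ depends norm-continuously on the coefficients, so these operators form a separable set. Let $(\mathcal T_n)$ list a countable dense subset, with each element repeated infinitely often.

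By \eqref{simple}, there are simple $v^n$ of norm one with $\|P^{v^n}\mathcal T_nv^n\|<1/n$. Apply Step 3 to $\mathcal T_n$, $v^n$ and $p_n=4^{-n}/2$. Choose $\delta_n\downarrow0$ so that the errors in \eqref{loc1} and \eqref{loc2} are less than $1/n$. Take $E_n\in\F_{\delta_n}$ with $\Pb(E_n)=4^{-n}$, and put $A_n=E_n\setminus\bigcup_{k>n}E_k$. These events are disjoint, $A_n\in\F_{\delta_n}$, and $\Pb(A_n)\geq p_n$.

Let the information of player $i$ at time $t$ in $\G^\star$ be generated by the null sets and the events $A_n\cap D$, where $\delta_n\leq t$ and $D$ is known to player $i$ at time $t$ in $\G^{v^n}$. In words, if $A_n$ occurs, this is announced publicly and $\G^{v^n}$ is used afterwards. Let $P^\star$ be the corresponding projection.

The processes $\hat v^n=\chi_{A_n}v^n$ are admissible for $\G^\star$, and $\|\hat v^n\|\to1$. The left side of \eqref{loc2} equals $\|P^\star(\chi_{A_n}\mathcal T_nv^n)\|^2$. Hence $\|P^\star\mathcal T_n\hat v^n\|\to0$. Moreover $\hat v^n\to0$ weakly, because the supports are disjoint.

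Now take any game in $\mathscr C$ with $\gamma((\M^0)^*)=0$. Along a subsequence, $\mathcal T_n\to(\M^0)^*$ in norm. Since $\M-\M^0$ has finite rank, $\|P^\star\M^*\hat v^n\|\to0$ along this subsequence. By Lemma \ref{L1}, the game is not solvable under $\G^\star$. Together with Step 2, this proves the theorem. \hfill$\Box$

\begin{corollary}\label{C1}
Under the assumptions of Theorem \ref{T2}, there is one information structure with the following property. For every $\varepsilon\in(0,\varepsilon_0)$ and all $r_i\geq0$, the game with control weights $\varepsilon m_i$ has an equilibrium point only for a meagre set of terminal values.
\end{corollary}

\emph{Proof.} These games form a separable family. By Theorem \ref{T2}, none of them has property (i) of Theorem \ref{T3}. So none is solvable under $\G^\star$, and Lemma \ref{L1} applies. \hfill$\Box$

\section{Two special cases}\label{S4}

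In this section $a,f,b_i,l_i,m_i$ are deterministic, and the control weights are neither chosen by us nor assumed to be small in the two theorems.

\subsection{Constant coefficients}

Constant running weights are always proportional, so only the initial weights can cause a failure. Whether they do depends on $f$.

\begin{theorem}\label{T4}
Let $a,f,b_i,l_i,m_i$ be constants, with $a>0$ and all $b_i\neq0$.
\begin{enumerate}
\item[(i)] If $f=0$, or if $r_i/l_i$ does not depend on $i$, then the game is well posed for every $T$ and every information structure.
\item[(ii)] Otherwise, for every sufficiently large $T$, the game is singular under some one-bit structure.
\end{enumerate}
\end{theorem}

\emph{Proof.} Put $s_i=b_i^2/m_i$, $l_0=\sum_is_il_i$, $r_0=\sum_is_ir_i$ and $Q_0=\sum_is_iQ_i$. When nobody has any information, $\sum_iS_iQ_i$ equals
\[
K_T^\circ=\Big(\int_0^T[\Lambda_t1]\,dt\Big)Q_0 .
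\]
This is a product of two nonnegative operators, so $\det(I+K_T^\circ)\geq1$.

\textbf{(i)} The case of equal ratios is covered by Theorem \ref{T1}. If $f=0$, then $\M_\G$ preserves the deterministic controls and the controls of mean zero. On the former it is invertible, because $\det(I+K_T^\circ)\neq0$. On the latter it coincides with $\M^0_\G$, which preserves both subspaces and is invertible by Theorem \ref{T1}.

\textbf{(ii)} Suppose that $f\neq0$ and $r_1/l_1\neq r_2/l_2$. Then $r_0>0$.

\textbf{\emph{Step 1:}} Deterministic controls on a long horizon.

Extending processes by zero, we work in the space $\mathscr Y$ for the horizon $[0,\infty)$. It carries the equivalent inner product $\langle\cdot,\cdot\rangle_0=\langle Q_0\cdot,\cdot\rangle$, for which $R_T=(I+K_T^\circ)^{-1}$ is a self-adjoint contraction. We have $R_Ty=y+\eta$, where $\eta$ minimizes
\begin{equation}\label{var}
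\|y+\eta\|_0^2+\int_0^\infty(\dot\eta+a\eta)^2dt
\end{equation}
over the deterministic $\eta\in H^1(0,\infty)$ that vanish on $[T,\infty)$. Indeed, such an $\eta$ equals $L(-\dot\eta-a\eta)$, so the first-order condition is $\eta=-K_T^\circ(y+\eta)$.

These subspaces increase with $T$ and have dense union in $H^1(0,\infty)$. The quadratic part of \eqref{var} is equivalent to the squared $H^1$ norm. Thus $R_T$ converges strongly to the operator $R$ defined by minimizing \eqref{var} over all of $H^1(0,\infty)$. The minimum value is $\langle y,Ry\rangle_0$, and it is positive unless $y$ is deterministic.

\textbf{\emph{Step 2:}} A negative determinant.

For a bounded random variable $\psi$ that is measurable at some finite time, put
\[
(\Lambda\psi)(t)=e^{-as}\,\E_t[\Gamma_t^s\psi],
\]
where $s\geq t$ is any time at which $\psi$ is measurable. This does not depend on $s$, and $|(\Lambda\psi)(t)|\leq e^{-at}\|\psi\|_\infty$. Let $\mathscr X$ be the space of bounded $\F_1$-measurable variables of mean zero. For $i=0,1,2$ put $q_i(\psi,\chi)=\langle Q_i\Lambda\psi,R\Lambda\chi\rangle$, and let $\ell(\chi)$ be the real component of $R\Lambda\chi$. By Step 1, $q_0$ is an inner product on $\mathscr X$.

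Take $\chi=\tanh(f\cdot w(1))\in\mathscr X$. By Girsanov's theorem,
\[
\mu(t):=\E(\Lambda\chi)(t)=e^{-at}\,\E\tanh\big(f\cdot w(1)+|f|^2(1-t)^+\big).
\]
So $(\Lambda\chi)(0)>0$, and $g=\dot\mu+a\mu$ is negative on $(0,1)$ and zero afterwards. If $\eta$ minimizes \eqref{var} for $y=\Lambda\chi$, then $\nu=\mu+\eta$ minimizes
\[
r_0\nu(0)^2+\int_0^\infty\big[l_0\nu^2+(\dot\nu+a\nu-g)^2\big]dt,
\]
and $\ell(\chi)=\nu(0)$. Test the first-order condition with $e^{-\kappa t}$, where $\kappa=\sqrt{a^2+l_0}$, and integrate by parts. The integrals containing $\nu$ cancel, leaving
\[
(r_0+\kappa-a)\,\nu(0)=(a-\kappa)\int_0^\infty e^{-\kappa t}g(t)\,dt>0 .
\]
Hence $\ell(\chi)>0$.

The pairs $(Q_1,Q_2)$ and $(Q_0,I-\pi)$ are bases of the same two-dimensional space of operators. Therefore $q_1(\psi,\psi)q_2(\psi,\chi)-q_1(\psi,\chi)q_2(\psi,\psi)$ is a fixed non-zero multiple of
\[
(\Lambda\psi)(0)\,\big\{q_0(\psi,\psi)\ell(\chi)-q_0(\psi,\chi)\ell(\psi)\big\}.
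\]
Choose a non-zero $\psi_0\in\mathscr X$ with $\ell(\psi_0)=0$. For $\psi=\psi_0+\theta\chi$ with $\theta\neq0$ small, both factors are non-zero. The expansion \eqref{first} holds for arbitrary bilinear forms, symmetric or not. It yields $\psi_1,\psi_2\in\mathscr X$ with $\det(q_i(\psi_i,\psi_j))<0$. After scaling, $|\psi_i|\leq1$.

As in Lemma \ref{L3}, use the increment of $w_1$ on $[n,n+1/n]$ to construct $Z_i\in\{-1,1\}$ with $\E_nZ_i=\psi_i$. In particular $\E Z_i=0$. By the Cauchy--Schwarz inequality on this interval,
\[
|\Lambda(Z_i-\psi_i)(t)|\leq e^{-at}\big(e^{|f|^2/n}-1\big)^{1/2}\quad\text{for }t\leq n.
\]
For $t>n$ the left side is at most $2e^{-at}$. So $\Lambda Z_i\to\Lambda\psi_i$ in $\mathscr Y$, and we fix $n$ such that $W=(q_i(Z_i,Z_j))$ has a negative determinant.

\textbf{\emph{Step 3:}} Change of sign.

Choose $\sigma>0$ with $\det(I+\sigma\,\mathrm{diag}(s_1,s_2)W)<0$. For large $T$, define $\tau$ by $\int_\tau^Te^{2at}dt=\sigma$, so that $\tau\to\infty$ with $T$. Let player $i=1,2$ learn $Z_i$ at time $\tau$. The variables $1$ and $Z_i$ are orthogonal, so \eqref{Si} gives
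\[
\sum_iS_iQ_i=K_T^\circ+K_T',\qquad K_T'=\sum_{i=1}^2s_i\Big(\int_\tau^T[\Lambda_tZ_i]\,dt\Big)Q_i .
\]
Since $\Lambda_tZ_i=e^{at}\one_{[0,t]}\Lambda Z_i$, the operator $K_T'$ tends to $\sigma\sum_{i=1}^2s_i[\Lambda Z_i]Q_i$ in trace norm. Therefore
\[
\frac{\Delta(\G)}{\det(I+K_T^\circ)}=\det(I+R_TK_T')\to\det\big(I+\sigma\,\mathrm{diag}(s_1,s_2)W\big)<0 .
\]
For every large $T$, the determinant is thus negative for the announcement time $\tau$ and positive for the announcement time $T$. It vanishes in between, and Lemma \ref{L2} applies. \hfill$\Box$

\begin{remark}
The numerical example in \cite[Section 3.3]{WXX} has constant coefficients with $a=1$, $f=(0,1)$, $r_1/l_1=1$ and $r_2/l_2=1/4$. On every sufficiently long horizon, it is singular under some one-bit structure.
\end{remark}

\subsection{Immersed information}

A filtration $(\mathscr G_t)$ is \emph{immersed} if $\E(\eta|\mathscr G_T)=\E(\eta|\mathscr G_t)$ for all $t$ and all $\eta\in L^2(\F_t)$. This means that later observations say nothing new about the past. The three structures of \cite{WXX} have this property, and so do observations of two correlated linear combinations of the components of $w$.

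\begin{theorem}\label{T5}
Let $N=2$ and $f=0$, and let $a,b_i,l_i,m_i$ be deterministic. If both filtrations are immersed, then the game is well posed.
\end{theorem}

\emph{Proof.} Multiplying the state by $\exp\int_0^ta$, we may assume that $a=0$. Let $\M_{jk}$ be the blocks of $\M$. They are built from deterministic multiplications, time integrals and the operators $\E_t$. By immersion, $\E(\cdot|\mathscr G^i_T)$ commutes with every $\E_t$ and acts on $\mathscr H$ as $P_i$. Hence $P_1$ and $P_2$ commute with all $\M_{jk}$, though not necessarily with each other.

The blocks $\M_{ii}$ are coercive. Eliminating $u_2$ from $\M_\G u=g$ leaves an equation on $\mathscr U_1$ with operator $I-P_1P_2\mathcal B$, where
\[
\mathcal B=\M_{11}^{-1}\M_{12}\M_{22}^{-1}\M_{21}.
\]
Since $\|(P_1P_2\mathcal B)^n\|\leq\|\mathcal B^n\|$, it suffices to show that $\|\mathcal B^n\|$ decays geometrically.

Use the isometric representation $v(t)=\E v(t)+\int_0^tv(t,s)\cdot dw(s)$. By the stochastic Fubini theorem, $\M_{jk}$ acts on $\E v$ as the corresponding block of the deterministic game on $[0,T]$. It acts on each coordinate of $v(\cdot,s)$ as the block of the deterministic game on $[s,T]$ with zero initial weights. We therefore need a uniform bound for these deterministic games.

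Let $M_{jk}$ be the blocks of one of them, on $[s,T]$, and let $\rho\in\{0,r_i\}$ be the initial weight of player $i$. For $j\neq i$, the function $\phi_i=M_{ii}^{-1}M_{ij}\phi_j$ minimizes
\[
\int_s^T\big[l_i(Y_i-Y_j)^2+m_i\phi_i^2\big]dt+\rho\big(Y_i(s)-Y_j(s)\big)^2,\qquad Y_k(t)=\int_t^Tb_k\phi_k .
\]
After time reversal, Lemma \ref{LA} gives $\sup|Y_i|\leq q\sup|Y_j|$, with $q\in(0,1)$ independent of $s$, $i$ and $\rho$. Comparison with the zero control gives $\|\phi_i\|\leq C\sup|Y_j|$, and clearly $\sup|Y_j|\leq C\|\phi_j\|$. Thus $\|\mathcal B^n\|\leq Cq^{2n-1}$. \hfill$\Box$

\subsection{Numerical example}

We give an explicit failure with Gaussian signals. Let $N=2$, $T=3$, $a=0$, $f=0$, $b_1=b_2=1$, $r_1=r_2=0$ and $m_1=m_2=m$, so that (A1) and (A2) of \cite{WXX} hold. Let $l_2=1$, and let $l_1=10$ on $[0,1)$ and $l_1=1$ on $[1,3]$. The players know nothing before time $2$. At that time player 1 learns $Z_1=w_1(2)$, and player 2 learns $Z_2=w_1(1)+w_1(2)$.

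Consider the controls $u_i=\phi_i(t)Z_i\one_{\{t\geq2\}}$ with deterministic $\phi_i$. By Gaussian regression, they form a subspace that is invariant under $\M_\G$ and $\M^*_\G$. On it, $\M_\G-mI$ is compact. With $Y_i(t)=\int_t^3\phi_i$, the equation $\M_\G u=0$ reads
\[
mD\ddot Y=VY\ \text{ on }[2,3],\qquad mD\dot Y(2)=WY(2),\qquad Y(3)=0 .
\]
Here $V$ is the covariance matrix of the signals, $D$ is its diagonal, and $W_{ij}=\int_0^2l_i\,\E(Z_i\E_tZ_j)\,dt$:
\[
V=\begin{pmatrix}2&3\\3&5\end{pmatrix},\qquad D=\begin{pmatrix}2&0\\0&5\end{pmatrix},\qquad W=\frac12\begin{pmatrix}13&25\\7&13\end{pmatrix}.
\]
Put $\Theta=(D^{-1}V/m)^{1/2}$. A non-zero solution exists exactly when $W+mD\Theta\coth\Theta$ is not invertible. The eigenvalues of $D^{-1}V$ are $\lambda_\pm=1\pm3/\sqrt{10}$. With $F_\pm=\sqrt{m\lambda_\pm}\coth\sqrt{\lambda_\pm/m}$, we find
\[
\det(W+mD\Theta\coth\Theta)=-\frac32+\Big(\frac{91}4-8\sqrt{10}\Big)F_++\Big(\frac{91}4+8\sqrt{10}\Big)F_-+10F_+F_- .
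\]
This tends to $-3/2$ as $m\downarrow0$ and to $+\infty$ as $m\to\infty$, so it has a root. Numerically, there is one at $m\approx0.026$. At a root, $\M_\G$ is neither injective nor onto. By Lemma \ref{L1}, the game has no equilibrium point for $\xi$ outside a meagre set, and it never has exactly one. By Theorem \ref{T5}, the same game is well posed under every immersed structure.

\section{Concluding remarks}\label{S5}

Under (H), the scalar backward LQ game is solvable for all information structures and all control weights exactly when the state weights are proportional. Any non-constant ratio of the running weights leads to non-existence under suitable information once control is cheap. For constant coefficients with $a>0$ and $b_i\neq0$, a martingale integrand in the generator makes unequal ratios $r_i/l_i$ a second cause of non-existence on long horizons. An existence theory for \eqref{fbsde} that goes beyond potential games must therefore restrict either the information or the control weights.

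Three questions remain open. We have not determined the exact set of $\varepsilon$ for which the game in Theorem \ref{T2} is solvable under all information structures. We have not treated part (ii) of Theorem \ref{T4} for $a\leq0$. Finally, our state is scalar. For vector states the criterion in Theorem \ref{T2} must change, since a direct sum of two weighted potential games is always well posed but need not have proportional weights.

\appendix
\section{Appendix: the forward game}

The solution of an LQ tracking problem is a weighted average of forecasts of the target; see Bank, Soner and Vo{\ss} \cite{BSV}. We prove the version that we need and use it as a contraction estimate. Write $\|\Psi\|_*=\sup_t\|\Psi(t)\|_2$ for the norm of $C([0,T];L^2(\Omega))$.

\begin{lemma}\label{LA}
Let $b,l,m$ be bounded deterministic functions with $l\geq0$ and $\inf m>0$. Let $r\geq0$, let $(\mathscr G_t)$ be any sub-filtration, and let $\Psi\in C([0,T];L^2(\Omega))$. Suppose that $v$ minimizes
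\[
\E\Big\{\int_0^T\big[l(Y-\Psi)^2+mv^2\big]dt+r\big(Y(T)-\Psi(T)\big)^2\Big\},\qquad Y(t)=\int_0^tbv,
\]
over the square-integrable $(\mathscr G_t)$-adapted controls. Then, with $s=b^2/m$,
\[
\|Y\|_*\leq q\|\Psi\|_*,\qquad q=1-\exp\Big\{-\Big(r+\int_0^Tl\Big)\int_0^Ts\Big\}<1 .
\]
\end{lemma}

\emph{Proof.} Let $-\dot p=l-sp^2$ with $p(T)=r$, so that $0\leq p\leq r+\int_0^Tl$. Solve
\[
-\dot\eta=l\Psi-sp\,\eta,\qquad\eta(T)=r\Psi(T)
\]
in $L^2(\Omega)$. For $\Psi=1$ the solution is $p$, so variation of constants gives $\|\eta(t)\|_2\leq p(t)\|\Psi\|_*$. Put $\hat\eta(t)=\E(\eta(t)|\mathscr G_t)$, and define
\[
\dot Y=s(\hat\eta-pY),\qquad Y(0)=0,\qquad v=\frac bm(\hat\eta-pY).
\]
Then $-\frac d{dt}(\eta-pY)=l(\Psi-Y)-sp(\eta-\hat\eta)$. Integrating over $[t,T]$ and conditioning on $\mathscr G_t$ removes the last term, and gives
\[
m(t)v(t)=b(t)\,\E\Big(r\big(\Psi(T)-Y(T)\big)+\int_t^Tl(\Psi-Y)\,\Big|\,\mathscr G_t\Big).
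\]
This is the first-order condition, so $v$ is the unique minimizer. Finally,
\[
\|Y(t)\|_2\leq\|\Psi\|_*\int_0^te^{-\int_\theta^tsp}\,s(\theta)p(\theta)\,d\theta=\big(1-e^{-\int_0^tsp}\big)\|\Psi\|_*\leq q\|\Psi\|_* .
\]
\hfill$\Box$

\begin{proposition}\label{PA}
Let $N=2$, and let $a,b_i,l_i,m_i$ be deterministic. Replace \eqref{state} by the forward equation
\[
dy=(ay+b_1v_1+b_2v_2+c)dt+\sigma\cdot dw,\qquad y(0)=y_0,
\]
with given $\sigma\in\mathscr H^d$ and $y_0\in\R$, and replace $y(0)$ by $y(T)$ in \eqref{cost}. This game has exactly one Nash equilibrium point under every information structure.
\end{proposition}

\emph{Proof.} After a deterministic rescaling, $a=0$. Then $y=y^0+Y_1+Y_2$, where $y^0$ is uncontrolled and $Y_i(t)=\int_0^tb_iv_i$. The best response $Y_i$ to $Y_j$ is unique and affine in $Y_j$. Its linear part is the solution in Lemma \ref{LA} with $\Psi=-Y_j$. So the composition of the two best responses is a strict contraction of $C([0,T];L^2(\Omega))$. Its unique fixed point determines the unique equilibrium point. \hfill$\Box$

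\end{document}
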